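# A Short Proof of the Sample Bound for A-Priori Reduced Scenario Approximation in Power Grids with Automatic Generation Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Renewable generation makes the power balance of a grid random, so dispatch decisions must respect technical limits with a prescribed probability. Scenario approximation enforces these limits on sampled data. For the joint chance-constrained DC optimal power flow with Automatic Generation Control, Lukashevich, Bulkin, and Maximov bounded the number of samples needed once small fluctuations are discarded in advance. Their argument relies on the Calafiore–Campi theorem for random convex programs. This paper gives an elementary, self-contained proof of their bound. A scenario enters the constraints through only three numbers, which reduces the theorem to one union bound over at most 29 fixed sets. The proof covers every feasible point of the scenario program and gives a smaller sample size that does not depend on the number of generators.

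## I. Introduction

Wind and solar generation expose power systems to imbalances that are unknown at dispatch time. Chance-constrained Optimal Power Flow (OPF) accounts for them by limiting the probability of a security violation [2]. The Joint Chance-Constrained (JCC) version is often replaced by a Scenario Approximation (SA), which imposes the constraints on $N$ random samples [3].

Lukashevich, Bulkin, and Maximov [1], building on [4], proposed the A-priori Reduced Scenario Approximation (AR-SA) for grids with Automatic Generation Control (AGC). It keeps only the samples outside an explicit polytope. Their main guarantee [1, Theorem 2] states how many such samples make the SA solution feasible for the JCC problem. Its proof has two ingredients. One is the Calafiore–Campi theorem [3], which bounds the number of support constraints by a Helly-type argument, sums over the possible support sets, and inverts a binomial estimate. The other is a redundancy argument, used to return from the law of the retained samples to the original law.

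General scenario theory has since been sharpened [5] and extended to abstract decision rules [6], [7]. Problem structure is also known to lower the sample size. One can enclose the data in a box [8], or use the way uncertainty enters the constraints [9]. Closest to our Lemma 1, Geng and Xie [10] observed that unit commitment without line limits depends on one extreme scenario per period. The guarantees in [8]–[10] still rest on a general scenario theorem.

We use no such theorem. Instead, we adapt the classical argument for learning axis-parallel rectangles, in which the sample only has to hit a few strips fixed in advance [11]. We combine it with rounding to a grid of quantiles, the standard bracketing device of empirical process theory [12].

This paper makes three contributions. First, it reduces the constraints of [1] to thresholds on three scalar statistics, for any grid and any horizon. Second, it proves [1, Theorem 2] with its original constants, without support constraints, Helly's theorem, or the redundancy results of [1]. Third, the same proof removes the assumptions of convex cost and unique solution, and removes the number of generators from the bound.

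Sections II and III set up the model. Section IV contains the entire proof. Section V compares the bounds and discusses the redundancy theorem of [1]. Section VI concludes.

## II. Background and Problem Setup

### A. DC Optimal Power Flow

In the DC model, the admissible outputs of $n_g\ge 1$ controllable generators form a polytope
$$P=\{p\in\mathbb R^{n_g}: Wp\le b\},$$
which encodes generation and line limits. Producing $p$ costs $c(p)$. We assume nothing about $W$, $b$, or $c$.

### B. Source of uncertainty and AGC

Let $\xi^t$ be the total power imbalance at time $t$. The vector $\xi=(\xi^1,\dots,\xi^T)$ has law $\mu=\mathcal N(0,\Sigma)$, where $\Sigma$ may be singular. AGC shares the imbalance among the generators through participation factors $\alpha\in\mathbb R^{n_g}$:
$$p^t=p^{t-1}+\alpha\xi^t=p^0+\alpha\,(1^t)^\top\xi .$$
Here $e^t$ is the $t$-th unit vector of $\mathbb R^T$ and $1^t=e^1+\dots+e^t$. Generator $i$ has a ramp limit $R_i>0$.

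We write $\Phi$ for the standard Gaussian distribution function and $\sigma_v=(v^\top\Sigma v)^{1/2}$ for the standard deviation of $v^\top\xi$.

## III. Chance-Constrained Multi-Stage Control

### A. Chance-constrained optimization

A decision $x=(p^0,\alpha)$ withstands a scenario $\xi$ if
$$p^t\in P\quad(0\le t\le T),\qquad |\alpha_i\xi^t|\le R_i\quad(1\le i\le n_g,\ 1\le t\le T).\tag{1}$$
Its *violation set* $V(x)\subseteq\mathbb R^T$ consists of the scenarios for which (1) fails. For a fixed $\eta\in(0,1/2]$, the JCC problem minimizes the expected cost subject to
$$x\in X,\qquad \mu(V(x))\le\eta.\tag{2}$$
The formulation in [1] has $X=\mathbb R^{2n_g}$. We allow any $X\subseteq\mathbb R^{2n_g}$, so the usual normalization $\alpha\ge0$, $\sum_i\alpha_i=1$ is also covered.

### B. Scenario approximation

Given scenarios $\xi(1),\dots,\xi(N)$, the SA is
$$\min_{x\in X}\ c(p^0)\qquad\text{s.t.}\quad \xi(j)\notin V(x),\quad 1\le j\le N.\tag{3}$$
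As in [1], its solution is called $(1-\rho)$-*reliable* if it is feasible for (2) with probability at least $1-\rho$. A dataset for which (3) has no solution produces no decision and is not counted as a failure.

## IV. A-Priori Scenario Reduction

We first construct a few fixed sets, one of which lies inside the violation set of every decision that breaks the chance constraint. We then bound the probability that the data miss one of them.

### A. Redundant scenarios and test sets

The directions that occur in (1) fall into three groups:
$$\mathcal E_1=\{1^1,\dots,1^T\},\qquad \mathcal E_2=-\mathcal E_1,\qquad \mathcal E_3=\{\pm e^1,\dots,\pm e^T\}.$$
Put $z=\Phi^{-1}(1-\eta)\ge0$ and fix $\gamma\in(0,1)$. AR-SA discards the scenarios in
$$\hat{\mathcal P}_r=\{\xi:\ |v^\top\xi|\le\gamma z\sigma_v\ \text{ for all } v\in\mathcal E_1\cup\mathcal E_2\cup\mathcal E_3\}.$$
Let $\nu=\mu(\hat{\mathcal P}_r)$. As in [1, Theorem 2], we assume $\nu<1$.

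**Definition 1.** For $k=1,2,3$, let $f_k(\xi)=\max_{v\in\mathcal E_k}v^\top\xi$. A *$k$-tail* is a set $\{\xi:f_k(\xi)>a\}$ with threshold $a\in[-\infty,\infty]$.

Thus $f_1$ and $-f_2$ are the largest and smallest cumulative imbalances, and $f_3$ is the largest absolute one-step imbalance. For a fixed $k$, any two $k$-tails are nested.

**Lemma 1.** *For every decision $x$, we have $V(x)=V_1\cup V_2\cup V_3$, where $V_k$ is a $k$-tail.*

*Proof.* If $p^0\notin P$, take all thresholds equal to $-\infty$. Otherwise, $\{s\in\mathbb R:p^0+s\alpha\in P\}$ is a closed interval with endpoints $-a_2\le 0\le a_1$, possibly infinite. So all $p^t$ lie in $P$ if and only if $f_1(\xi)\le a_1$ and $f_2(\xi)\le a_2$. The ramp limits hold if and only if $f_3(\xi)\le a_3:=\min_i R_i/|\alpha_i|$, where $R_i/0=\infty$. ∎

The next lemma uses the same one-dimensional Gaussian estimate that motivates the redundancy sets in [1], [4].

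**Lemma 2.** *A $k$-tail $A$ with threshold $a\ge0$ and $\mu(A)\le\eta$ is disjoint from $\hat{\mathcal P}_r$.*

*Proof.* If $\xi\in A\cap\hat{\mathcal P}_r$, then $0\le a<v^\top\xi\le z\sigma_v$ for some $v\in\mathcal E_k$. Hence $\sigma_v>0$ and $a/\sigma_v<z$. Since $A$ contains the half-space $\{\zeta:v^\top\zeta>a\}$, we get $\mu(A)\ge1-\Phi(a/\sigma_v)>\eta$, a contradiction. ∎

**Theorem 1.** *There is a family of at most 29 test sets, depending only on $\Sigma$ and $\eta$, such that:*

1. *every test set $A$ is disjoint from $\hat{\mathcal P}_r$ and has $\mu(A)\ge\eta/2$;*
2. *if $\mu(V(x))>\eta$, then $V(x)$ contains a test set.*

*Proof.* Since $\nu<1$, we have $\Sigma\ne0$. Each $\mathcal E_k$ spans $\mathbb R^T$, so it contains a vector $v$ with $\sigma_v>0$, and therefore $\mu\{f_k>0\}\ge1/2$. As a maximum of finitely many centered Gaussian variables, $f_k$ has no atom in $(0,\infty)$. Hence there are $k$-tails with nonnegative thresholds
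$$\varnothing=A_k^0\subset A_k^1\subset A_k^2\subset A_k^3,\qquad \mu(A_k^m)=m\eta/6 .$$
The test sets are $A_1^3,A_2^3,A_3^3$, together with those unions
$$A_1^{m_1}\cup A_2^{m_2}\cup A_3^{m_3},\qquad m_1,m_2,m_3\in\{0,1,2\},\tag{4}$$
whose measure is at least $\eta/2$. The empty union does not qualify, so there are at most $3+26=29$ test sets. Lemma 2 applies to every $A_k^m$, which gives the first property.

Now let $\mu(V(x))>\eta$, and write $V(x)=V_1\cup V_2\cup V_3$ as in Lemma 1. If some $V_k$ contains $A_k^3$, we are done. Otherwise, because $k$-tails are nested, there are $m_k\in\{0,1,2\}$ with
$$A_k^{m_k}\subseteq V_k\subseteq A_k^{m_k+1},\qquad k=1,2,3.$$
Replacing $V_k$ by $A_k^{m_k}$ removes measure at most $\eta/6$. So the union (4) lies in $V(x)$ and has measure greater than $\eta-3\cdot\eta/6=\eta/2$. It is therefore a test set. ∎

### B. SA solution guarantees and dataset complexity

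The retained scenarios follow the law $\mathcal D$, which is $\mu$ conditioned on $\xi\notin\hat{\mathcal P}_r$. Put $\varepsilon=\eta/(1-\nu)$. The last assertion of the next theorem is [1, Theorem 2].

**Theorem 2.** *Let $\eta\in(0,1/2]$, $\rho\in(0,1)$, and $\nu<1$. Let $\xi(1),\dots,\xi(N)$ be independent with law $\mathcal D$. If*
$$N\ge\frac{2(1-\nu)}{\eta}\ln\frac{29}{\rho},\tag{5}$$
*then, with probability at least $1-\rho$, every feasible point of (3) is feasible for (2). In particular, with $d=2n_g$, the solution of (3) is $(1-\rho)$-reliable whenever*
$$N\ge\left\lceil\frac{2(1-\nu)}{\eta}\ln\frac1\rho+2d+\frac{2d(1-\nu)}{\eta}\ln\frac{2(1-\nu)}{\eta}\right\rceil.\tag{6}$$

*Proof.* By the first property in Theorem 1, every test set $A$ has $\mathcal D(A)=\mu(A)/(1-\nu)\ge\varepsilon/2$. Under (5), the probability that some test set contains no sample is thus at most
$$29\,(1-\varepsilon/2)^N\le29\,e^{-\varepsilon N/2}\le\rho .$$
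Suppose that every test set contains a sample. If $\mu(V(x))>\eta$, then $V(x)$ contains a sample by the second property, so $x$ is infeasible for (3). This proves the first assertion.

Finally, (6) implies (5). Multiplying (6) by $\varepsilon/2$ and using $\varepsilon-\ln\varepsilon\ge1$ and $d\ge2$, we obtain
$$\frac{\varepsilon N}{2}\ \ge\ \ln\frac1\rho+d\Big(\varepsilon+\ln\frac2\varepsilon\Big)\ \ge\ \ln\frac1\rho+2(1+\ln2)\ =\ \ln\frac{4e^2}{\rho},$$
and $4e^2>29$. ∎

The unions (4) are what gives the coefficient 2 in (6). Using only three tails of measure $\eta/3$, as in the rectangle argument of [11], would give the sample size $(3/\varepsilon)\ln(3/\rho)$, which exceeds (6) for small $\rho$.

## V. Comparison and Examples

Nothing in this section is needed for Theorem 2.

### A. Sample sizes

Table I evaluates both sufficient sample sizes. The bound (5) does not involve the grid, and it depends on the horizon only through $\nu$. We have not tried to optimize its constants.

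**Table I.** Sufficient number of retained scenarios for $\rho=0.01$.

| $\varepsilon$ | (6), $n_g=1$ | (6), $n_g=6$ | (6), $n_g=50$ | (5), any $n_g$ |
|---|---|---|---|---|
| 0.1 | 216 | 836 | 6284 | 160 |
| 0.01 | 3045 | 13661 | 107088 | 1595 |

### B. The redundancy argument

For the SA solution $\hat x$, the proof in [1] obtains $\mathcal D(V(\hat x))\le\varepsilon$ from [3]. It then appeals to redundancy to neglect the last term in
$$\mu(V(\hat x))=(1-\nu)\,\mathcal D(V(\hat x))+\mu(V(\hat x)\cap\hat{\mathcal P}_r).$$
This term never arises in our proof, because the test sets lie outside $\hat{\mathcal P}_r$.

Avoiding this step matters, because the redundancy statement [1, Theorem 1] needs further hypotheses. It assumes a linear cost and a dataset whose SA solution satisfies (2), and it makes two claims:

- (a) The scenarios inside $\hat{\mathcal P}_r$ alone yield a solution that violates (2).
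- (b) The scenarios outside $\hat{\mathcal P}_r$ alone yield a solution that satisfies (2).

In both examples below, $T=1$, $\Sigma=1$, $R_i=10$, $\eta=0.05$, and $\gamma=0.9$, so $\hat{\mathcal P}_r\approx[-1.48,1.48]$. Each program solved in them has a unique solution.

**Free participation factors.** Let $X=\mathbb R^{2n_g}$, as printed in [1]. If $(\hat p^0,\hat\alpha)$ solves (3), then so does $(\hat p^0,0)$. A unique solution therefore has $\hat\alpha=0$ and is never violated. Under uniqueness, (b) is immediate and (a) fails. For example, take $P=[0,1]$, $c(p)=p$, and the scenarios $1,-1,-2$. The full dataset and its part $\{1,-1\}$ inside $\hat{\mathcal P}_r$ both yield $(\hat p^0,\hat\alpha)=(0,0)$.

This degeneracy switches AGC off, and it would make any feasibility guarantee trivial. Section IV does not use it, since Theorem 2 holds for every $X$ and every feasible point.

**Normalized participation factors.** Now (b) can fail. Let $P=[0,10]^2$ and $c(p)=p_2-3p_1$, and require $\alpha\ge0$ and $\alpha_1+\alpha_2=1$.

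The scenarios $1$ and $-2$ impose $2\alpha_i\le p_i^0\le10-\alpha_i$. The least cost for a given $\alpha$ is $3\alpha_1+2\alpha_2-30$, so the solution is $\hat\alpha=(0,1)$, $\hat p^0=(10,2)$. It is violated only when $\xi\notin[-2,8]$, which has probability below $0.023<\eta$.

After the scenario $1\in\hat{\mathcal P}_r$ is discarded, the least cost for a given $\alpha$ is $2\alpha_2-30$. The solution becomes $\hat\alpha=(1,0)$, $\hat p^0=(10,0)$, which every $\xi>0$ violates.

Reduction can therefore spoil a particular dataset. By Theorem 2, an unsafe solution has probability at most $\rho$ once the number of retained scenarios satisfies (5).

## VI. Conclusion

Under linear AGC, the generation vector moves along a line. Whether a scenario is safe thus depends only on its two extreme cumulative imbalances and its largest step. Rounding the three corresponding thresholds gives at most 29 test sets, all outside the discarded region. One union bound over these sets proves the AR-SA sample bound of [1] in full, and shows that $\lceil 2\eta^{-1}(1-\nu)\ln(29/\rho)\rceil$ retained scenarios already suffice.
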